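# A horizon-free comparison between Forward Filtering Backward Smoothing and independent sampling in general state space models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under strong mixing, the Forward Filtering Backward Smoothing estimator of a one-time marginal is known to satisfy a Hoeffding inequality uniformly in time. We prove an exponential inequality for the whole trajectory. For every horizon and every integrable path functional, the Laplace transform of the $N$-particle estimator is at most that of an average of $N/C_0$ independent paths drawn from its mean measure, where $C_0$ does not depend on the horizon. This holds for the usual algorithm when the importance weights are bounded above and below. Without a lower bound it can fail, but it holds once generations of abnormally small total weight are redrawn. For the unmodified algorithm we then extend the time-uniform Hoeffding inequality from one state to $N$ states, and to exponentially many states when deviations are measured from the mean. Both ranges are optimal in order.

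## 1. Introduction

Let a hidden Markov chain on a Polish space $\mathsf X$ have initial law $\chi$ and transition density $q$ with respect to a $\sigma$-finite measure $\nu$. The observations are fixed, and $g_t\ge 0$ is the likelihood of the one made at time $t$. The *joint smoothing distribution* with horizon $T$ is

$$\phi(dx_{0:T})\propto\chi(dx_0)g_0(x_0)\prod_{t=1}^T L_t(x_{t-1},dx_t),\qquad L_t(a,dx)=q(a,x)g_t(x)\,\nu(dx).$$

It is rarely available in closed form. The Forward Filtering Backward Smoothing (FFBSm) algorithm approximates it by a random measure $\hat\phi$, obtained by reweighting all paths through the output of an $N$-particle filter. The Forward Filtering Backward Simulation (FFBSi) algorithm samples paths from $\hat\phi$ [11, 13].

Douc, Garivier, Moulines and Olsson [10] proved that, for a strongly mixing model with bounded importance weights,

$$\mathbb P\big(|\hat\phi(h)-\phi(h)|\ge\epsilon\big)\le C e^{-cN\epsilon^2/\operatorname{osc}^2(h)}\tag{1}$$

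with constants independent of $T$, provided that $h$ depends on a single state. For functions of the whole path their constants depend on $T$.

Later work has mostly concerned additive functionals; see Del Moral, Doucet and Singh [7], Del Moral, Hu and Wu [8], and Dau and Chopin [6]. The closest results to ours are those of Dubarry and Le Corff [12]. They bound the $L_p$ error of a general bounded path functional by a multiple of $\sqrt{T/N}+T/N$. For a sum of $T$ bounded terms they obtain a tail of the form $e^{-cN\epsilon^2/T}+e^{-cN\epsilon/T}$. A separate line of work weakens the mixing condition [3, 14, 21, 22]. We keep that condition and strengthen the conclusion.

Let $\bar\phi=\mathbb E\hat\phi$ be the law of one backward-simulated path. Our main result, Theorem 5, states that for all $T$, all $N$ and all $h\in L^1(\bar\phi)$,

$$\mathbb E\,e^{n\hat\phi(h)}\le\bar\phi(e^h)^n,\qquad n=\max(1,N/C_0).\tag{2}$$

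The empirical measure of $n$ independent paths would give equality. Hence every Chernoff bound for independent sampling, such as those of Hoeffding, Bernstein and Bennett, applies to FFBSm on path space. The horizon affects only the bias $\bar\phi-\phi$, which we bound separately. When the weights are not bounded below, (2) requires the safeguard described in Section 2. Theorem 8 removes the safeguard, assumes no more than [10], and contains (1) as a special case.

Inequality (2) is dual to a strong data processing inequality [1], by the duality studied in [4, 17]. Such inequalities tensorize over independent coordinates [19]. Here, however, the filter has memory forward in time and the simulated path has memory backward in time. We handle this with one entropy identity for each time lag, modelled on the Csiszár–Körner sum identity [5]. Together with a local estimate, these identities form a closed system of inequalities.

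Section 2 describes the algorithms. Section 3 contains the estimates for the forward filter, and Section 4 proves (2). Deviation inequalities around $\phi$ are derived in Section 5, and their sharpness is examined in Section 6.

**Notations and Definitions.** All functions are measurable. We write $|f|_\infty=\sup|f|$, $\operatorname{osc}(f)=\sup f-\inf f$ and $\Xi(z)=\cosh z-1$. For probability measures, $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$, and $\mathrm{KL}$ is relative entropy. For a positive function $k$, the tilted measure $\mu^k$ is defined by

$$\mu^k(f)=\mu(kf)/\mu(k).$$

We put $q_y=q(\cdot,y)$, with the convention $q_{x_{T+1}}\equiv1$. Finally, $L_{s,t}=L_{s+1}\cdots L_t$, $\Phi_{s,t}(\mu)=\mu L_{s,t}/\mu L_{s,t}1$ and $\Phi_t=\Phi_{t-1,t}$.

## 2. Algorithms

### 2.1. The forward filter

As in [10], we use the auxiliary particle filter. Its adjustment weights $\vartheta_t$, proposals $p_t(a,dx)=p_t(a,x)\nu(dx)$ and importance weights $\omega_t$ satisfy

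$$\vartheta_t(a)\,p_t(a,x)\,\omega_t(a,x)=q(a,x)g_t(x),\qquad t\ge1.$$

At time $0$ the ancestor $a$ is a dummy variable. We set $\vartheta_0=1$ and $L_0(a,\cdot)=g_0\chi$, take an initial proposal law $p_0$, and put $\omega_0=g_0\,d\chi/dp_0$.

Given a probability measure $\mu$, a *generation* at time $t$ consists of $N$ independent pairs $(a^i,\xi^i)$ with law

$$\Pi_t^\mu(da,dx)=\mu^{\vartheta_t}(da)\,p_t(a,dx).$$

Its weights are $\omega^i=\omega_t(a^i,\xi^i)$, and its output is $\hat\mu=\sum_i\omega^i\delta_{\xi^i}/\sum_i\omega^i$. If all weights vanish, the output is some fixed probability measure. Expectation over such a generation is denoted by $\mathbb E_0$, so that

$$\mathbb E_0[\omega^1f(\xi^1)]=\mu(L_tf)/\mu(\vartheta_t).\tag{3}$$

Iterating this step gives the *usual filter* $\mu_0^\circ,\dots,\mu_T^\circ$.

Fix a threshold $\tau>0$. The *guarded filter* $\mu_0,\dots,\mu_T$ redraws each generation until the event

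$$\mathcal A=\Big\{N^{-1}\textstyle\sum_i\omega^i\ge\tau\Big\}$$

occurs. It is a Markov chain on probability measures, with transitions denoted by $P_t$ and an arbitrary fixed $\mu_{-1}$. If all weights are at least $\tau$, the two filters coincide. For small $\tau$ this covers the fully adapted filter, and the bootstrap filter with likelihoods bounded below.

### 2.2. Backward smoothing and backward simulation

The FFBSm measure of the guarded filter is

$$\hat\phi(dx_{0:T})=\prod_{t=0}^T\mu_t^{q_{x_{t+1}}}(dx_t),$$

and $\bar\phi=\mathbb E\hat\phi$. From now on $X_{0:T}$ denotes a path drawn from $\hat\phi$ given the filter. The FFBSm measure of the usual filter is denoted by $\hat\phi^\circ$. The FFBSi measure $\tilde\phi^\circ$ is the empirical measure of $N$ conditionally independent paths drawn from $\hat\phi^\circ$.

## 3. Estimates for the forward filter

The following assumptions, which are A2 and A4 in the preprint version of [10], are in force throughout.

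**A1.** $\bar\omega=\sup_t|\omega_t|_\infty<\infty$ and $\bar\vartheta=\sup_t|\vartheta_t|_\infty<\infty$.

**A2.** There are positive constants $\sigma_-,\sigma_+,c_-$ such that $\sigma_-\le q\le\sigma_+$ and $L_t1\ge c_-$ for all $t\ge0$.

We take $0<\tau\le c_-/(2\bar\vartheta)$. Positive constants $c,C,N_0$ depend only on $\sigma_\pm,c_-,\bar\omega,\bar\vartheta,\tau$, and may change from line to line. **In the lemmas and propositions of Sections 3–5 we assume $N\ge N_0$.**

Rescaling $\nu$ and decreasing $\sigma_-$, we may assume $1/\kappa\le q\le1$ with $\kappa\ge2$. Put $\rho=1-1/\kappa$. A function with values in $[1/\kappa,1]$ is called *regular*. The functions $q_y$ are regular, and so are

$$H_T=1,\qquad H_{t-1}=L_tH_t/|L_tH_t|_\infty .$$

Let $\pi_0\propto g_0\chi$ and $\pi_t\propto g_t\nu$, $t\geq 1$, be probability measures, and put $\|f\|_t=\pi_t(f^2)^{1/2}$. Since $c_-\le L_t1\le\bar\omega\vartheta_t$,

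$$c\le\vartheta_t\le C,\qquad c\,\pi_t\le L_t(a,\cdot)\le C\pi_t .$$

By (3), the mean weight is at least $2\tau$. Hoeffding's inequality gives

$$\mathbb P_0(\mathcal A^c)\le e^{-cN},\tag{4}$$

and this remains true when the first pair is fixed at any value.

Given $t$, a regular $k$ and a bounded $f$, define for $0\le s\le t$

$$k_s=L_{s,t}k/|L_{s,t}k|_\infty,\qquad f_s=L_{s,t}(kf)/L_{s,t}k.$$

Then $k_s$ is regular and $\Phi_{s,t}(\mu)^k(f)=\mu^{k_s}(f_s)$. The Markov kernel taking $f_s$ to $f_{s-1}=L_s(k_sf_s)/L_sk_s$ dominates $\kappa^{-1}\pi_s^{k_s}$, and $|f_{t-1}|_\infty\le C\|f\|_t$. Hence

$$\operatorname{osc}(f_s)\le\rho^{t-s}\operatorname{osc}(f),\qquad\text{and}\qquad\operatorname{osc}(f_s)\le C\rho^{t-s}\|f\|_t\quad\text{if }s<t.\tag{5}$$

We shall use the standard decomposition

$$\mu_t^k(f)-\mu_r^{k_r}(f_r)=\sum_{s=r+1}^t\big[\mu_s^{k_s}-\Phi_s(\mu_{s-1})^{k_s}\big](f_s).\tag{6}$$

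The first lemma controls one term of this sum.

**Lemma 1.** *Let $\hat\mu\sim P_t(\mu,\cdot)$ and $\eta=\Phi_t(\mu)$. For $k$ regular and $f$ bounded, put $\Delta(f)=\hat\mu^k(f)-\eta^k(f)$.*

*(i) $\mathbb E\hat\mu^k=(1+\mathsf e)\eta^k$ for a function $\mathsf e$ with $|\mathsf e|_\infty\le C/N$.*

*(ii) If $|\lambda|\le cN$, then $\log\mathbb E\cosh(\lambda\Delta(f))\le C\lambda^2N^{-1}\pi_t(\Xi(f))$.*

*(iii) $\mathbb E\Delta(f)^2\le C\|f\|_t^2/N$, and $\log\mathbb E\cosh(\lambda\Delta(f))\le C\lambda^2\operatorname{osc}^2(f)/N$ for all real $\lambda$.*

*Proof.* Put $S=N^{-1}\sum_i\omega^ik(\xi^i)$ and $Z=\mathbb E_0S\in[2\tau/\kappa,\bar\omega]$. On $\mathcal A$ we have $S\ge\tau/\kappa$. By (3), $\mathbb E_0[\omega^1(kf)(\xi^1)]=Z\eta^k(f)$.

(i) By exchangeability,

$$\mathbb E\hat\mu^k(f)=\mathbb E_0\big[Z^{-1}\omega^1(kf)(\xi^1)\;1_{\mathcal A}Z/S\big]\big/\mathbb P_0(\mathcal A).$$

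Given the first pair, the mean and the second moment of $S-Z$ are uniformly $O(1/N)$. By (4) and the identity

$$\frac ZS=1-\frac{S-Z}Z+\frac{(S-Z)^2}{ZS},$$

the conditional mean of $1_{\mathcal A}Z/S$ is therefore $1+O(1/N)$. This proves (i).

(ii) Put $b=\eta^k(f)$ and $Y^i=\bar\omega^{-1}\omega^ik(\xi^i)(f(\xi^i)-b)$. These variables are centred under $\mathbb P_0$. On $\mathcal A$,

$$|\lambda\Delta(f)|\le\theta\Big|\sum_iY^i\Big|,\qquad\theta=\frac{\bar\omega\kappa|\lambda|}{\tau N}.$$

Choose $c$ so that $\theta\le1/2$. We have $e^z-1-z\le2\Xi(z)$, and $\Xi(sz)\le s^2\Xi(z)$ for $|s|\le1$. Using also the convexity of $\Xi$,

$$\mathbb E_0e^{\pm\theta Y^1}\le1+8\theta^2\eta^k\big(\Xi((f-b)/2)\big)\le1+8\theta^2\eta^k(\Xi(f)).$$

With $z=8N\theta^2\eta^k(\Xi(f))$, the bound $\mathbb P_0(\mathcal A)\ge1/2$ gives $\mathbb E\,\Xi(\lambda\Delta(f))\le2(e^z-1)\le e^{2z}-1$. Finally, $\eta^k\le C\pi_t$.

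(iii) For the first bound, apply (ii) to $sf$ and let $s\to0$. For the second, shift and rescale so that $\operatorname{osc}(f)=1$ and $|f|_\infty\le1$. Use (ii) if $|\lambda|\le cN$, and $|\Delta(f)|\le1$ otherwise. ∎

Lemma 1, (5) and (6) give the following. If $0\le r<t$ and $Y=\mu_t^k(f)-\Phi_{r,t}(\mu_r)^k(f)$, then

$$\big|\mathbb E[Y\mid\mu_r]\big|\le C\|f\|_t/N,\qquad\mathbb E\big[|Y|\,\big|\,\mu_r\big]\le C\|f\|_t/\sqrt N.\tag{7}$$

We next show that the particle filter itself forgets its initial state. For $t\ge1$ and $x\in\mathsf X$, define the *pinned* kernel $P_t^x$ like $P_t$, except that the first pair is $(a,x)$ with $a\sim\mu^{q_x}$. This is a version of the conditional particle filter [2].

Karjalainen, Lee, Singh and Vihola [16] proved forgetting in $O(\log N)$ steps for the bootstrap filter and its conditional version, with potentials bounded below. Our weights may vanish and may depend on the ancestor, so we use a different, coupling argument. Its second step resembles the estimates for coupled filters in [15]. Put

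$$\ell=\lceil N^{1/4}\rceil .$$

**Proposition 2.** *Let $0\le r\le T-\ell$, and let $\mathbf P$ be a product of kernels at times $r+1,\dots,r+\ell$, each of the form $P_t$ or $P_t^{x_t}$. Then $\|\mathbf P(\mu,\cdot)-\mathbf P(\mu',\cdot)\|\le1/N$ for all $\mu,\mu'$.*

*Proof.* Put $d_t(\mu,\mu')=\|\mu^{H_t}-\mu'^{H_t}\|$. Primes refer to the second system.

*Step 1: coupling one pair.* Fix $t\ge1$, and put

$$d=d_{t-1}(\mu,\mu'),\quad\alpha=\mu^{H_{t-1}},\quad\varphi=\vartheta_t/L_tH_t\in[c,C],\quad Z=1/\alpha(\varphi).$$

Put also $G(a,x)=\varphi(a)p_t(a,x)$ and $w(a,x)=\omega_t(a,x)H_t(x)$. Then

$$\Pi_t^\mu(da,dx)=Z\alpha(da)G(a,x)\nu(dx).$$

The function $G(a,\cdot)w(a,\cdot)$ is a probability density. It is at least $\zeta/\kappa$, where $\zeta=g_tH_t/\nu(g_tH_t)$. Since $w\le\bar\omega$, also $G\ge c\zeta$. Thus, for all $a,a'$,

$$\int[G(a,\cdot)\wedge G(a',\cdot)]\,[w(a,\cdot)\wedge w(a',\cdot)]\,d\nu\ \ge\ c\int_{\zeta>0}\frac{\zeta^2\,d\nu}{G(a,\cdot)+G(a',\cdot)}\ \ge\ c_0$$

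for a constant $c_0\in(0,1)$. The last step is the Cauchy–Schwarz inequality, since $\int G(a,\cdot)\,d\nu\le C$.

By symmetry assume $Z\le Z'$. Write $\alpha=\alpha\wedge\alpha'+d\,\alpha_1$ and $\alpha'=\alpha\wedge\alpha'+d\,\alpha_2$, where $\alpha_1,\alpha_2$ are probability measures. Couple $\Pi_t^\mu$ and $\Pi_t^{\mu'}$ as follows.

- Put the measure $Z(\alpha\wedge\alpha')(da)G(a,x)\nu(dx)$ on identical pairs.
- Put the measure $Zd\,\alpha_1(da)\alpha_2(da')[G(a,x)\wedge G(a',x)]\nu(dx)$ on pairs with the same position $x$.
- Couple the remaining masses independently.

The first part has mass $1-Zd\,\alpha_1(\varphi)$, so the two pairs differ with probability at most $Cd$. Moreover,

$$\mathbb E_0w=Z,\qquad\mathbb E_0w'=Z',\qquad\mathbb E_0[(w\wedge w')1_{\{\xi=\xi'\}}]\ge Z(1-d+c_0d).\tag{8}$$

*Step 2: coupling one generation.* Take $N$ independent copies of this coupling. In the pinned case, replace the first copy by a maximal coupling of the pinned pairs. These differ with probability $\|\mu^{q_x}-\mu'^{q_x}\|\le Cd$. If either generation is rejected, redraw it independently until it is accepted.

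Put $\mathcal E(d)=\sqrt{d/N}+1/N$. Consider the average, over the $N$ indices, of a function of the two pairs that is bounded by $C$. By (4), pinning and redrawing change this average by at most $C/N$ in $L^1$. So it lies within $CN^{-1/2}$ of its $\mathbb E_0$-mean in $L^1$. If the function vanishes on identical pairs, its variance is at most $Cd$, and the distance improves to $C\mathcal E(d)$.

Let $S$, $S'$ and $O$ be the averages of $w$, $w'$ and $(w\wedge w')1_{\{\xi=\xi'\}}$. Then $S\ge c$, and

$$d_t(\hat\mu,\hat\mu')\le1-\frac O{S\vee S'}\le\frac{S-O+|S-S'|}S .$$

The improved estimate applies to $S-O$ and $S-S'$. Using (8), $\mathbb E[Z/S]\le1+CN^{-1/2}$ and $dN^{-1/2}\le\mathcal E(d)$, we obtain

$$\mathbb E\,d_t(\hat\mu,\hat\mu')\le(1-c_0)d+C|Z-Z'|+C\mathcal E(d).\tag{9}$$

We also claim that, in the notation of Lemma 1,

$$\mathbb E|\Delta(f)-\Delta'(f)|\le C\operatorname{osc}(f)\,\mathcal E(d).\tag{10}$$

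Assume $\operatorname{osc}(f)=1$ and $|f|_\infty\le1$. Let $\Gamma=N^{-1}\sum_i\omega^i\delta_{\xi^i}$, $V=\Gamma-\mu L_t/\mu(\vartheta_t)$ and $b=\eta^k(f)$. Then $\Delta(f)=V(k(f-b))/\Gamma(k)$ and $\Gamma(k)\ge c$. Hence $|\Delta(f)-\Delta'(f)|$ is at most a constant times

$$|(V-V')(k(f-b))|+|b-b'|\,|V'(k)|+|V'(k(f-b'))|\,|\Gamma(k)-\Gamma'(k)|.$$

Since $\|\Pi_t^\mu-\Pi_t^{\mu'}\|\le Cd$, we have $|b-b'|\le Cd$ and $|\Gamma(k)-\Gamma'(k)|\le Cd+|(V-V')(k)|$. The factors involving $V-V'$ have mean at most $C\mathcal E(d)$. Those involving $V'$ alone are bounded and have mean at most $CN^{-1/2}$. This proves (10).

*Step 3: iteration.* Run the coupling from any time $r$ and any two states, and let $\bar d_i=\mathbb E\,d_{r+i}(\mu_{r+i},\mu'_{r+i})$. In (9), $|Z-Z'|\le C|\alpha(\varphi)-\alpha'(\varphi)|$. Expand both terms by (6), and use (5), (10) and the concavity of $\mathcal E$. This gives

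$$\bar d_{i+1}\le(1-c_0)\bar d_i+C\rho^i+C\sum_{j=0}^i\rho^{i-j}\mathcal E(\bar d_j).$$

Fix $\theta\in(\max(\rho,1-c_0),1)$, and then $\varsigma>0$ such that $\theta'=1-c_0+\varsigma/(1-\rho/\theta)<\theta$. Since $C\mathcal E(d)\le\varsigma d+C'/N$,

$$\bar d_{i+1}\le(1-c_0)\bar d_i+\varsigma\sum_{j=0}^i\rho^{i-j}\bar d_j+C''(\theta^i+1/N).$$

By induction, $\bar d_i\le M(\theta^i+1/N)$ with $M=\max\{1,C''/(\theta-\theta')\}$.

After $O(\log N)$ steps the distance is thus at most $C/N$ with probability at least $1/2$. On this event, the next two generations are identical and accepted with probability at least $(1-C/N)^N-e^{-cN}\ge c$. So every product of $\ell_0=\lceil C\log N\rceil$ consecutive kernels has Dobrushin coefficient at most $1-c$. It remains to note that $(1-c)^{\lfloor\ell/\ell_0\rfloor}\le1/N$ for $N\ge N_0$. ∎

## 4. Horizon-free exponential inequality

The first step is to describe the filter conditionally on the future of the simulated path. The pinning computation below is of the kind used for particle Gibbs samplers [2, 9]. What matters here is that the bound does not depend on $T$.

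**Lemma 3.** *Let $0\le u\le T$. Given $X_{u+1:T}=x_{u+1:T}$, the law of $\mu_{0:u}$ is its unconditional law tilted by $\psi(\mu_u)$, where*

$$\psi(\mu)=\frac{\mu(q_{x_{u+1}})}{\mu(H_u)}R_u(\mu).$$

*The positive function $R_u$ depends on $x_{u+1:T}$, and $\sup R_u\le(1+C\ell N^{-1/2})\inf R_u$.*

*Proof.* We show by backward induction that, given $\mu_{0:t}$, the law of $X_{t+1:T}$ is

$$\frac{\mu_t(q_{x_{t+1}})}{\mu_t(H_t)}R_t(\mu_t)\,\mathsf m_t(dx_{t+1:T})$$

for a nonrandom finite measure $\mathsf m_t$. Bayes' formula then gives the first assertion. For $t=T$, take $R_T=1$.

If the claim holds at $t\ge1$, the law of $X_{t:T}$ given $\mu_{0:t}$ is

$$\frac{\mu_t(dx_t)}{\mu_t(H_t)}R_t(\mu_t)\,q_{x_{t+1}}(x_t)\,\mathsf m_t(dx_{t+1:T}).$$

Fix $\mu_{t-1}=\mu$. Let $S=N^{-1}\sum_i\omega^iH_t(\xi^i)$ and $Z=\mu(L_tH_t)/\mu(\vartheta_t)$. We have

$$\omega_t(a,x)\Pi_t^\mu(da,dx)=\frac{\mu(q_x)}{\mu(\vartheta_t)}\,\mu^{q_x}(da)\,g_t(x)\nu(dx).$$

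By exchangeability it follows that

$$\mathbb E\Big[\frac{\mu_t(dx)}{\mu_t(H_t)}R_t(\mu_t)\,\Big|\,\mu_{t-1}=\mu\Big]=\frac{\mu(q_x)}{\mu(L_tH_t)}\,\tilde P_t^xR_t(\mu)\,g_t(x)\nu(dx),$$

where

$$\tilde P_t^xF(\mu)=\mathbb E_0^x\big[1_{\mathcal A}(Z/S)F(\hat\mu)\big]\big/\mathbb P_0(\mathcal A)$$

and $\mathbb E_0^x$ refers to a pinned generation before rejection. As $L_tH_t$ is proportional to $H_{t-1}$, the claim holds at $t-1$ with $R_{t-1}=\tilde P_t^{x_t}R_t$.

Now (4) and $\mathbb E_0^x|S-Z|\le CN^{-1/2}$ give

$$|\tilde P_t^xF-P_t^xF|_\infty\le CN^{-1/2}|F|_\infty .$$

So corresponding products of at most $\ell$ of these kernels differ in operator norm by at most $\delta=(1+CN^{-1/2})^\ell-1\le C\ell N^{-1/2}$. If $T-u\le\ell$, then $|R_u-1|\le\delta$. Otherwise, suppose that $s=\sup R_{u+\ell}\le2\inf R_{u+\ell}$. Proposition 2 gives

$$\operatorname{osc}(R_u)\le(N^{-1}+2\delta)s,\qquad\inf R_u\ge(1/2-\delta)s .$$

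Thus $\sup R_u/\inf R_u\le1+C\ell N^{-1/2}\le2$, and backward induction completes the proof. ∎

The next proposition bounds the effect of an arbitrary change in the law of the filter on one state of the path.

Fix $0\le v\le u\le T$, and values of $\mu_{0:v-1}$ and $X_{u+1:T}=x_{u+1:T}$. Let $\mathsf P$ be the resulting conditional law of $\mu_{v:u}$, and put $k=q_{x_{u+1}}$. Let $\mathsf Q$ be any law with $\mathrm{KL}(\mathsf Q\|\mathsf P)<\infty$. Write $\mathsf P_t,\mathsf Q_t$ for the conditional laws of $\mu_t$ given $\mu_{v:t-1}$, and set $D_t=\mathbb E_{\mathsf Q}\mathrm{KL}(\mathsf Q_t\|\mathsf P_t)$.

**Proposition 4.** *There are numbers $\gamma_j\ge0$, depending only on $j$, $N$ and the constants, such that $\sum_{j\ge0}\gamma_j\le C/N$ and*

$$\mathrm{KL}\big(\mathbb E_{\mathsf Q}\mu_u^k\,\big\|\,\mathbb E_{\mathsf P}\mu_u^k\big)\le\sum_{t=v}^u\gamma_{u-t}D_t .$$

*Proof.* Normalize $\inf R_u=1$ in Lemma 3, so that $c\le\psi\le C$. Then $\mathsf P$ is Markov and $\mathsf P_t\le CP_t(\mu_{t-1},\cdot)$. For $v-1\le t<u$, define the measure

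$$\beta_t=\mathbb E_{\mathsf P}[\mu_u^k\mid\mu_t]=\frac{\mathbb E[\psi(\mu_u)\mu_u^k\mid\mu_t]}{\mathbb E[\psi(\mu_u)\mid\mu_t]}.\tag{11}$$

By Lemma 1(i), $c\,\pi_u\le\beta_t\le C\pi_u$. We compare

$$\upsilon=\mathbb E_{\mathsf Q}\mu_u^k,\qquad\upsilon'=\mathbb E_{\mathsf Q}\beta_{u-1},\qquad\beta=\beta_{v-1}=\mathbb E_{\mathsf P}\mu_u^k .$$

*Step 1: the last generation.* Fix $\mu_{v:u-1}$. Let $h$ be bounded with $\beta_{u-1}(e^h)=1$, and put $f=\max(h,-2)$. Considering the cases $h\ge-2$ and $h<-2$ shows that $e^h-1-f\ge c\,\Xi(f)$. Hence

$$\beta_{u-1}(f)\le-c\,\pi_u(\Xi(f)).$$

Since $h\le f$, Lemmas 1(ii) and 9(ii) give, for $0<\lambda\le cN$,

$$\log\mathsf P_u\big(e^{\lambda\mu_u^k(h)}\big)\le\lambda\beta_{u-1}(f)+C\lambda^2N^{-1}\pi_u(\Xi(f)).$$

The right side is nonpositive for $\lambda=c'N$ with $c'$ small enough. By Lemma 9(i),

$$c'N\,\mathsf Q_u(\mu_u^k(h))\le\mathrm{KL}(\mathsf Q_u\|\mathsf P_u).$$

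The supremum of the left side over $h$ is $c'N\,\mathrm{KL}(\mathbb E_{\mathsf Q_u}\mu_u^k\|\beta_{u-1})$. Averaging under $\mathsf Q$ and using the joint convexity of relative entropy,

$$\mathrm{KL}(\upsilon\|\upsilon')\le CD_u/N.\tag{12}$$

*Step 2: earlier generations.* Let $f$ be bounded with $\|f\|_u\le1$. For $v\le t<u$ and $j=u-t$, we show that

$$\big|(\mathsf Q_t-\mathsf P_t)(\beta_t(f))\big|\le s_j\,\mathrm{KL}(\mathsf Q_t\|\mathsf P_t)^{1/2},\tag{13}$$

where

$$s_j=C(\rho^jN^{-1/2}+\ell/N)\quad(j\le\ell),\qquad s_j=CN^{-\lfloor(j-1)/\ell\rfloor}\quad(j>\ell).$$

Suppose first that $j\le\ell$. Put $b=\Phi_{t,u}(\mu_t)^k(f)$ and $F=k(f-b)/H_u$. Then $\|F\|_u\le C$, $\Phi_{t,u}(\mu_t)^{H_u}(F)=0$, and

$$\psi(\mu_u)\big(\mu_u^k(f)-b\big)=R_u(\mu_u)\,\mu_u^{H_u}(F).$$

Write $R_u=1+(R_u-1)$ and apply the two bounds in (7). Since $|R_u-1|\le C\ell N^{-1/2}$, we get

$$|\beta_t(f)-b|\le C\ell/N .$$

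By (5), $b=\mu_t^{k_t}(f_t)$ with $\operatorname{osc}(f_t)\le C\rho^j$. Lemmas 1(iii) and 9(ii) show that the centred log-Laplace transform of $b$ under $\mathsf P_t$ is at most $C\lambda^2\rho^{2j}/N$. Applying Lemma 9(i) to $b$ and to $\beta_t(f)-b$ gives (13).

Suppose now that $j>\ell$. At time $u-1$, the numerator of (11) evaluated at $f$ is bounded by $C$, and the denominator lies in $[c,C]$. Their values at time $t$ are obtained by applying the $j-1$ kernels $P_{t+1},\dots,P_{u-1}$. By Proposition 2, the oscillation of $\beta_t(f)$ as a function of $\mu_t$ is at most $CN^{-\lfloor(j-1)/\ell\rfloor}$. Lemma 9(i) again gives (13).

*Step 3: conclusion.* By the choice of $\ell$,

$$\sum_{j\ge1}s_j\le C(N^{-1/2}+\ell^2/N)\le CN^{-1/2}.$$

Since $\mathsf P_t(\beta_t(f))=\beta_{t-1}(f)$, summing (13) gives, for every bounded $f$,

$$|\upsilon'(f)-\beta(f)|\le\|f\|_u\sum_{t=v}^{u-1}s_{u-t}\sqrt{D_t}.$$

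Take $f=d\upsilon'/d\beta-1$, and note that $c\le1+f\le C$. The left side is $\beta(f^2)$, and $\|f\|_u^2\le C\beta(f^2)$. By the Cauchy–Schwarz inequality,

$$\beta(f^2)\le CN^{-1/2}\sum_{t=v}^{u-1}s_{u-t}D_t.$$

Finally, by Lemma 9(i) and $\upsilon'(1+f)=1+\beta(f^2)$,

$$\mathrm{KL}(\upsilon\|\beta)=\mathrm{KL}(\upsilon\|\upsilon')+\upsilon(\log(1+f))\le2\,\mathrm{KL}(\upsilon\|\upsilon')+\beta(f^2).$$

In view of (12), we may take $\gamma_0=C/N$ and $\gamma_j=CN^{-1/2}s_j$ for $j\ge1$. ∎

We can now pass from one state to the whole path.

**Theorem 5.** *Assume A1–A2. There is a constant $C_0\ge1$ such that, with $n=\max(1,N/C_0)$, for all $N\ge1$, all $T\ge0$ and all $h\in L^1(\bar\phi)$,*

$$\mathbb E\,e^{n\hat\phi(h)}\le\bar\phi(e^h)^n.\tag{14}$$

*In particular, for square integrable and for bounded $h$ respectively,*

$$\operatorname{Var}\hat\phi(h)\le\frac{\operatorname{Var}_{\bar\phi}(h)}n,\qquad\mathbb P\big(|\hat\phi(h)-\bar\phi(h)|\ge\epsilon\big)\le2e^{-2n\epsilon^2/\operatorname{osc}^2(h)}.\tag{15}$$

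*Proof.* Choose $C_0\ge N_0$ such that $\gamma=\sum_j\gamma_j\le C_0/N$ whenever $N\ge N_0$. If $N\le C_0$, then $n=1$ and (14) is Jensen's inequality. So let $N>C_0$, in which case $\gamma\le1/n<1$.

Let $h$ be bounded. On the space of $(\mu_{0:T},X_{0:T})$, define $\mathbb Q$ by $d\mathbb Q/d\mathbb P\propto e^{n\hat\phi(h)}$. This density is bounded above and below, so all entropies below are finite. It depends only on the filter. Hence, under both $\mathbb P$ and $\mathbb Q$,

$$\text{the law of }X_u\text{ given }(\mu_{0:u},X_{u+1:T})\text{ is }\mu_u^{q_{X_{u+1}}}.\tag{16}$$

Let $D=\mathrm{KL}(\mathbb Q\|\mathbb P)$, and let $D_X$ be the relative entropy between the two laws of $X_{0:T}$. We shall prove that $D_X\le\gamma D$.

For arbitrary integers $v\le u$, let $J(v,u)$ be the relative entropy of $\mathbb Q$ with respect to $\mathbb P$ on the $\sigma$-field

$$\mathcal H_{v,u}=\sigma(\mu_t:\ t\le v)\vee\sigma(X_t:\ t>u),$$

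where $t$ ranges over $\{0,\dots,T\}$. Define

$$A(v,u)=J(v,u)-J(v-1,u),\qquad B(v,u)=J(v-1,u-1)-J(v-1,u).$$

By the chain rule, these are the conditional relative entropies of $\mu_v$ and of $X_u$ given $\mathcal H_{v-1,u}$. Both are nonnegative. The first vanishes unless $0\le v\le T$, and the second vanishes unless $0\le u\le T$.

Apply Proposition 4 conditionally on $\mathcal H_{v-1,u}$, with $\max(v,0)$ in place of $v$, and integrate under $\mathbb Q$. By (16),

$$B(v,u)\le\sum_{t=v}^u\gamma_{u-t}A(t,u).$$

For each lag $j\ge0$, put $A_j=\sum_{u\in\mathbb Z}A(u-j,u)$ and $B_j=\sum_{u\in\mathbb Z}B(u-j,u)$. Summing the last inequality gives

$$B_j\le\sum_{i=0}^j\gamma_iA_i.\tag{17}$$

On the other hand,

$$A(u-j,u)-B(u-j,u)=J(u-j,u)-J(u-1-j,u-1).$$

The quantity $J(u-j,u)$ equals $D_X$ for $u<0$ and $D$ for $u\ge T+j$. The sum over $u$ therefore telescopes:

$$A_j-B_j=D-D_X\qquad\text{for every }j\ge0.\tag{18}$$

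For $0\le u\le T$, the $\sigma$-field $\mathcal H_{u-T-1,u}$ involves no filter. So the chain rule gives $B_T=D_X$.

Let $B^*=\max_{j\le T}B_j$. By (17) and (18), $B^*\le\gamma(B^*+D-D_X)$. Hence

$$(1-\gamma)D_X\le(1-\gamma)B^*\le\gamma(D-D_X),$$

which is $D_X\le\gamma D$.

By the definition of $\mathbb Q$, this inequality and Lemma 9(i),

$$\log\mathbb E\,e^{n\hat\phi(h)}=n\,\mathbb E_{\mathbb Q}h(X_{0:T})-D\le n\big(\mathbb E_{\mathbb Q}h(X_{0:T})-D_X\big)\le n\log\bar\phi(e^h).$$

Truncation and Fatou's lemma extend (14) to $L^1(\bar\phi)$. The variance bound follows for bounded $h$ by applying (14) to $sh$ and letting $s\to0$, and then by approximation in $L^2(\bar\phi)$. The tail bound follows from Hoeffding's lemma and Markov's inequality. ∎

## 5. Time-uniform deviation inequalities

To centre the estimator at $\phi$, we compare the conditional distributions of $\bar\phi$ and $\phi$. The proof uses the interpolating measures of [7, 10, 12]. Conditioning on $x_{0:r}$ is void when $r=-1$.

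**Proposition 6.** *For $-1\le r<s\le T$,*

$$\bar\phi(dx_s\mid x_{0:r})=(1+\mathsf e(x_{0:r},x_s))\,\phi(dx_s\mid x_r),\qquad|\mathsf e|_\infty\le C/N .$$

*Consequently, the marginals on any set $I$ of $m$ times satisfy*

$$\phi_I\big((d\bar\phi_I/d\phi_I)^2\big)\le e^{Cm/N^2},\qquad\|\bar\phi_I-\phi_I\|\le C\sqrt m/N.\tag{19}$$

*Proof.* Define a random law $\Lambda_t$ on paths as follows. Draw $x_t$ from $\mu_t^{H_t}$. Draw earlier states with the kernels $\mu_u^{q_{x_{u+1}}}$, and later states with the forward transitions of $\phi$, which are proportional to $L_u(x_{u-1},dx_u)H_u(x_u)$. Then $\Lambda_T=\hat\phi$. Put $\Lambda_{-1}=\phi$. All these laws have the form considered in Lemma 10.

The laws $\Lambda_{t-1}$ and $\Lambda_t$ agree conditionally on $x_t$. Their marginals at time $t$ are $\Phi_t(\mu_{t-1})^{H_t}$ and $\mu_t^{H_t}$. By Lemma 1(i),

$$\mathbb E[\Lambda_t\mid\mu_{0:t-1}]=(1+\mathsf e_t(x_t))\Lambda_{t-1},\qquad|\mathsf e_t|_\infty\le C/N,\qquad\Lambda_{t-1}(\mathsf e_t)=0.$$

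Let $t>r$. Under $\Lambda_{t-1}$, the conditional mean of $\mathsf e_t(x_t)$ given $(x_{0:r},x_s)$ depends only on $(x_r,x_s)$ and is centred. By Lemma 10, its absolute value is at most $C(\rho^{t-r}+\rho^{|t-s|})/N$. These bounds sum over $t>r$ to at most $C/N$. Hence, for every nonnegative function $h$ of $(x_{0:r},x_s)$,

$$e^{-C/N}\,\mathbb E\Lambda_r(h)\le\bar\phi(h)\le e^{C/N}\,\mathbb E\Lambda_r(h).$$

Apply this also to $h'(x_{0:r})=\int h(x_{0:r},x_s)\phi(dx_s\mid x_r)$. Since $\Lambda_r(h)=\Lambda_r(h')$, the first assertion follows.

Apply it to consecutive elements of $I$ and average over the other coordinates. This writes $d\bar\phi_I/d\phi_I$ as a product of $m$ factors $1+O(1/N)$. Under $\phi_I$, each factor has mean one given the preceding coordinates. So the second moment is at most $(1+C/N^2)^m$. The total variation bound follows by the Cauchy–Schwarz inequality when $m\le N^2$, and is trivial otherwise. ∎

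**Theorem 7.** *Assume A1–A2, and let $n=N/C_0>1$.*

*(i) If $h\in L^1(\phi)$ depends on at most $m$ states, then*

$$\mathbb E\,e^{(n/2)\hat\phi(h)}\le e^{Cm/N}\phi(e^h)^{n/2}.$$

*In particular, if an event $E$ depends on at most $m$ states and $0<\epsilon\le1$,*

$$\mathbb P\big(|\hat\phi(E)-\phi(E)|\ge\epsilon\,\phi(E)\big)\le2\exp\big(Cm/N-n\,\phi(E)\,\epsilon^2/6\big).$$

*(ii) Suppose that, for each $t$, changing $x_t$ alone changes $h$ by at most $b_t$. Then $|\bar\phi(h)-\phi(h)|\le CN^{-1}\sum_tb_t$, and*

$$\mathbb P\big(|\hat\phi(h)-\bar\phi(h)|\ge\epsilon\big)\le2\exp\Big(-\frac{2(n-1)\epsilon^2}{\kappa^2\sum_tb_t^2}\Big).$$

For a sum of $T$ bounded terms $h_t(x_{t-1},x_t)$, part (ii) gives the Gaussian tail $2e^{-cN\epsilon^2/T}$ around the mean. It holds for all $\epsilon$ and all $T$ as soon as $N\ge2C_0$.

*Proof.* (i) Apply (14) to $h/2$. By (19) and the Cauchy–Schwarz inequality, $\bar\phi(e^{h/2})^2\le e^{Cm/N^2}\phi(e^h)$, which gives the first bound. The second is the multiplicative Chernoff bound, obtained by taking $h=\lambda1_E$.

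(ii) Couple paths with laws $\bar\phi$ and $\phi$ by successive maximal couplings. By Proposition 6 and Lemma 10, the probability $z_t$ that they differ at time $t$ satisfies $z_t\le\rho z_{t-1}+C/N$, with $z_{-1}=0$. So $z_t\le C/N$, which bounds the bias.

For the tail, assume $\bar\phi(h)=0$. Given the filter, Lemma 10 applies to $\hat\phi$. The $t$-th increment of the Doob martingale of $h$ under $\hat\phi$ thus has conditional range at most $\sum_{s\ge t}\rho^{s-t}b_s$. Hoeffding's lemma and Young's convolution inequality give the classical bound (compare [18, 20])

$$\hat\phi(e^{\lambda h})\le e^{\lambda\hat\phi(h)+K\lambda^2},\qquad K=\frac{\kappa^2}8\sum_tb_t^2 .$$

Put $M(\lambda)=\log\bar\phi(e^{\lambda h})$. Taking expectations and using (14),

$$M(\lambda)\le K\lambda^2+nM(\lambda/n).$$

Since $n^jM(\lambda/n^j)\to0$, iteration gives $M(\lambda)\le K\lambda^2n/(n-1)$. By (14) again, $\log\mathbb E\,e^{\lambda\hat\phi(h)}\le K\lambda^2/(n-1)$. Markov's inequality completes the proof. ∎

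We finally return to the usual algorithms, with no safeguard and no lower bound on the weights.

**Theorem 8.** *Assume A1–A2. Let $N\ge1$ and $T\ge0$, and let $h$ depend on at most $m\geq 1$ states, with $\operatorname{osc}(h)\le1$. Let $U$ be the FFBSm estimator $\hat\phi^\circ(h)$ or the FFBSi estimator $\tilde\phi^\circ(h)$. Then, for all $\epsilon>0$,*

$$\mathbb P(|U-\mathbb EU|\ge\epsilon)\le Ce^{-cN\epsilon^2}+Cme^{-cN},\qquad|\mathbb EU-\phi(h)|\le C\sqrt m/N.\tag{20}$$

*Consequently, both estimators satisfy (1) whenever $m\le N$. There is $c'>0$ such that they satisfy (1), with $\mathbb EU$ in place of $\phi(h)$, whenever $m\le e^{c'N}$. The constants depend neither on $T$ nor on the times involved.*

*Proof.* Take $\tau=c_-/(2\bar\vartheta)$. Enlarging $C$, we may assume $N\ge N_0$ and $N^{-1/2}\le\epsilon\le1$.

By (4), the transitions of the usual and guarded filters differ by at most $e^{-cN}$ in total variation. Couple the filters maximally at time $0$, and then proceed in blocks of length $\ell$.

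- If they agree at the start of a block, keep them equal until a rejection occurs.
- If they do not, couple their states at the end of the block maximally, and draw the intermediate states from their conditional laws. By Proposition 2, on a complete block the end states differ with probability at most $N^{-1}+\ell e^{-cN}\le1/2$.

The probability $z_j$ of disagreement after $j$ complete blocks thus satisfies $z_{j+1}\le z_j/2+\ell e^{-cN}$. It follows that

$$\mathbb P(\mu_t\ne\mu_t^\circ)\le3\ell e^{-cN}\qquad\text{for every }t.$$

Given both filters, couple the backward paths maximally at each step. At a time when the filters agree, the probability that the paths differ is multiplied by at most $\rho$. So the paths differ at time $s$ with conditional probability at most $\sum_{t\ge s}\rho^{t-s}1_{\{\mu_t\ne\mu_t^\circ\}}$. With $W=\hat\phi^\circ(h)-\hat\phi(h)$, and a smaller $c$, we obtain

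$$\mathbb E|W|\le Cme^{-cN}.$$

Together with (19), this proves the bias bound for $m\le N^2$. For larger $m$ that bound is trivial. Also,

$$\mathbb P(|W-\mathbb EW|\ge\epsilon/2)\le4\sqrt N\,\mathbb E|W|.$$

Combining this with (15) proves (20) for FFBSm. Given the filter, the FFBSi estimator is an average of $N$ independent variables with mean $\hat\phi^\circ(h)$. Hoeffding's inequality then gives (20) for FFBSi.

If $m\le N$ or $m\le e^{cN/2}$, then $me^{-cN}\le Ce^{-cN\epsilon^2/2}$. If $m\le N$, the bias is also at most $C/\sqrt N$, and it is absorbed by changing the constants in (1). ∎

## 6. Sharpness of the bounds

Consider the bootstrap filter on $\mathsf X=\{0,1\}$, with $\chi=\nu$ uniform, $q\equiv1$, $g_t(1)=1$ and $0<g_t(0)\le1$. Then A1–A2 hold. The generations are independent, and $\hat\phi^\circ=\bigotimes_t\mu_t^\circ$.

*The order of $n$.* Take $g_t(0)=1$. Each marginal of $\hat\phi$ is the empirical measure of $N$ independent draws. The variance bound in (15) then forces $n\le N$.

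*The safeguard and the exponential range.* Take $g_t(0)=2^{-t}$, $m=2^N$ and $T=2m$. Let $h$ be the indicator that $x_t=0$ for some $t\in(m,2m]$. With probability $1-(1-2^{-N})^m\to1-e^{-1}$, some generation in this window has all its particles at $0$, and then $\hat\phi^\circ(h)=1$. Otherwise

$$\hat\phi^\circ(h)\le\sum_{t>m}N2^{-t}\to0 .$$

So $\hat\phi^\circ(h)$ converges in law to a nondegenerate Bernoulli variable, and concentrates around no deterministic value. Theorem 5 is therefore false for the usual algorithm under A1–A2 alone. The range $m\le e^{c'N}$ in Theorem 8 is optimal up to the value of $c'$.

*The linear range.* Take $g_t(0)=1/2$. Under $\phi$, the states are independent Bernoulli variables with parameter $2/3$. Under $\mathbb E\hat\phi^\circ$, they are independent with parameter $p_N=\mathbb E[2Y/(1+Y)]$, where $NY$ is binomial with parameters $(N,1/2)$. The second derivative of $2y/(1+y)$ lies in $[-4,-1/2]$ on $[0,1]$, so

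$$\frac1{16N}\le\frac23-p_N\le\frac1{2N}.$$

Let $m\le N^2$ and $j=\lceil2m/3\rceil$, and let $h$ be the indicator of $\{\sum_{t<m}x_t\ge j\}$. For $p\in[p_N,2/3]$, Stirling's formula gives

$$\frac d{dp}\mathbb P(\mathrm{Bin}(m,p)\ge j)=m\,\mathbb P(\mathrm{Bin}(m-1,p)=j-1)\ge c\sqrt m .$$

The bias of $\hat\phi^\circ(h)$ is thus at least $c\sqrt m/N$. Since (1) implies a bias of order at most $N^{-1/2}$, it cannot hold uniformly when $m/N\to\infty$.

## Appendix. Technical results

**Lemma 9.** *Let $P,P'$ be probability measures and let $F$ be bounded.*

*(i) $\mathrm{KL}(P'\|P)=\sup_G\{P'(G)-\log P(e^G)\}$, the supremum being over bounded $G$. If $\log P(e^{\lambda(F-P(F))})\le s^2\lambda^2$ for all real $\lambda$, then*

$$|P'(F)-P(F)|\le2s\,\mathrm{KL}(P'\|P)^{1/2}.$$

*One may always take $s=\operatorname{osc}(F)/2$.*

*(ii) If $P'\le MP$, then for every real $b$,*

$$\log P'(e^{F-P'(F)})\le M\log P\big(\cosh(2(F-b))\big).$$

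*Proof.* The first formula is the Donsker–Varadhan variational formula. The rest of (i) follows by optimizing over $\lambda$ and from Hoeffding's lemma.

For (ii), let $F_1,F_2$ be independent copies of $F$ under $P'$. Jensen's inequality, symmetry and the convexity of $\cosh$ give

$$P'(e^{F-P'(F)})\le\mathbb E\cosh(F_1-F_2)\le P'\big(\cosh(2(F-b))\big)\le1+M\,P\big(\Xi(2(F-b))\big).$$

Since $M\ge1$, we have $1+Mz\le(1+z)^M$ for $z\ge0$. ∎

**Lemma 10.** *Let $\Lambda$ be a probability measure proportional to $\prod_{t=1}^Tq(x_{t-1},x_t)\prod_{t=0}^T\nu_t(dx_t)$, where the $\nu_t$ are finite measures. Then $\Lambda$ is Markov in both time directions, and each transition kernel dominates $\kappa^{-1}$ times a fixed probability measure. Moreover, the conditional mean of $F(x_t)$ given any set of coordinates changes by at most $\rho^{|t-s|}\operatorname{osc}(F)$ when one of these coordinates, $x_s$, is changed.*

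*Proof.* Each forward transition has the form $q(x,y)\nu'(dy)/\int q(x,y')\nu'(dy')$ for a probability measure $\nu'$. It therefore dominates $\nu'/\kappa$. The backward transitions are treated in the same way. Hence every transition contracts oscillations by the factor $\rho$. Conditioning on the coordinates other than $x_s$ replaces the corresponding $\nu_u$ by Dirac masses, which preserves the form of $\Lambda$. The last assertion follows. ∎
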